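# Index Coding Sets the Limit of High-Probability Generalization for Local Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) use pointwise stability to bound, with probability $1-\delta$, the generalization gap of each local model in decentralized SGD (D-SGD). We determine how far such bounds can be improved across a network, given only the stability parameters and the graph $G$ of whose data can reach whom. The answer is the index coding capacity region of $G$. For every directed graph, every stability profile and all sufficiently small $\delta$, this region describes the jointly attainable local gaps up to universal constants.

In particular, the effective number of workers is the broadcast rate $B(G)$. When stability dominates sampling error, the largest probability that all local models overfit by $x$, each being $\epsilon$-uniformly stable, is $\exp(-\Theta(B(G)x/\epsilon))$ for large $x/\epsilon$. The lower bounds turn any index code into a stable learning algorithm. The upper bounds follow from a Hölder-type inequality on directed graphs, whose valid exponents we identify exactly.

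## 1 Introduction

Algorithmic stability is a standard route to generalization bounds for stochastic gradient methods (Bousquet and Elisseeff, 2002; Hardt et al., 2016). In decentralized learning, $m$ workers hold $n$ samples each, and every worker finishes with its own model. Let $g_r$ be the population risk of worker $r$'s model minus its risk on that worker's data. Suppose the loss is bounded by $M$, and replacing the $k$-th local sample changes it by at most $\epsilon_{rk}$. Wang et al. (2026) compute these parameters for time-varying D-SGD and obtain, with probability $1-\delta$,

$$
|g_r|\lesssim \Big(\frac1n\sum_{k=1}^n\epsilon_{rk}^2\Big)^{1/2}\log n\,\log\frac1\delta+M\sqrt{\frac{\log(1/\delta)}{n}}. \tag{1}
$$

This bound treats one worker at a time, and the network as a whole may do much better. Workers that never communicate are independent, so averaging their gaps divides the confidence cost $\log(1/\delta)$ by $m$. Workers that see all the data can fail together. Between these extremes, the gaps depend on overlapping datasets, and the dependence has cycles.

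> *By how much can (1) be improved across a network, and which property of the network sets the limit?*

We answer with matching upper and lower bounds.

| Reference | Type | Bound on $\frac1m\sum_r\lvert g_r\rvert$ |
|---|---|---|
| Wang et al. (2026), with a union bound | upper | $\epsilon v\log n+M\sqrt{v/n}$, $v=\log(m/\delta)$ |
| Nguyen-Cung and Nguyen (2026), with Minkowski's inequality | upper | $\epsilon v+M\sqrt{v/n}$, $v=\log(1/\delta)$ |
| Dewasurendra (2026) | lower, $m=1$ | $\epsilon v+M\sqrt{v/n}$, $v=\log(1/\delta)$ |
| Theorem 2 | upper and lower | $\epsilon v+M\sqrt{v/n}$, $v=1+\log(1/\delta)/B(G)$ |

*Table 1: Rates for vertex-transitive $G$, $\epsilon_{rk}\equiv\epsilon$ and small $\delta$. All entries are capped at $M$.*

### 1.1 Differences and Technical Challenges

Single-model results extend to networks in two easy ways. An upper bound follows by selecting workers that do not see one another. A lower bound follows by splitting the network into cliques and making each clique overfit. Both can be polynomially loose in $m$ (Section 5).

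For the upper bound, we show that unusually correlated failures would yield an index code that beats capacity. For the lower bound, a code lets every worker guess $b$ bits about its own data from its neighbours' data, on one common event. Used directly, these bits give a gap of only $M\sqrt{b/n}$. We instead use them to eliminate the competitors of the worker's best feature. This creates a margin of order $b$, which a stable model converts into a gap of order $\epsilon b$. A further step makes the model stable in the neighbours' data, even though the guessed bits are not.

### 1.2 Contributions

- We characterize the worst-case confidence region of $(g_1,\dots,g_m)$ for every graph and stability profile (Theorem 1).
- We show that the confidence cost can be divided by $B(G)$ and no more (Theorem 2). For the stability term, this holds even if every model is uniformly stable in all $mn$ samples (Theorem 3).
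- We prove an exact Hölder-type inequality on directed graphs (Theorem 4) and sharpen (1) for D-SGD (Corollary 5).

## 2 Related Work

### 2.1 Stability and Generalization of D-SGD

Richards and Rebeschini (2020), Sun et al. (2021), Le Bars et al. (2024) and Zeng and Lei (2025) bound the expected generalization error of D-SGD. Wang et al. (2026) give high-probability bounds and introduce the local stability notion studied here. These works do not address the joint tail of the local gaps.

### 2.2 High-probability Bounds for Stable Algorithms

Feldman and Vondrák (2019) and Bousquet et al. (2020) obtained nearly optimal bounds under uniform stability. Fan and Lei (2024) proved the pointwise version behind (1). Nguyen-Cung and Nguyen (2026) removed the last $\log n$ factor, and Dewasurendra (2026) proved a matching lower bound for bounded losses. These last two papers settle the case of one uniformly stable model and are the closest to ours. We use the first as a lemma. We share with the second the idea of overfitting through an extreme random feature.

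### 2.3 Index Coding and Product Inequalities

Index coding is due to Birk and Kol (1998); see also Bar-Yossef et al. (2011) and Arbabjolfaei and Kim (2018). Its link with guessing games is due to Riis (2007), and we use the covering argument of Alon et al. (2008). Finner (1992) and Janson (2004) give Hölder-type and concentration inequalities for other dependence structures. Our change of measure follows the duality between such inequalities and entropy (Carlen and Cordero-Erausquin, 2009). Our feature selection uses the Poisson race of Li and El Gamal (2018), with random binning as in Li and Anantharam (2021). We know of no earlier link between index coding and generalization.

## 3 Preliminaries

Worker $r\in[m]$ holds $S_r=(Z_{1(r)},\dots,Z_{n(r)})$. All samples are independent with law $\mathcal D$, and all maps are measurable. The loss of every output model lies in $[0,M]$. Write

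$$
R(w)=\mathbb E f(w;Z),\qquad R_{S_r}(w)=\frac1n\sum_{k=1}^n f(w;Z_{k(r)}),\qquad p=\log(1/\delta).
$$

A directed graph $G$ assigns to each worker a set $N(r)\subseteq[m]\setminus\{r\}$ of workers that it *sees*.

**Definition 1 (Local algorithm).** An algorithm is *$G$-local* if each output $w(r)$ depends only on $S_r$, on $(S_s)_{s\in N(r)}$, and on a shared seed independent of the data. Its local gaps are $g_r=R(w(r))-R_{S_r}(w(r))$.

**Definition 2 (Local pointwise uniform stability).** An algorithm is *locally $(\epsilon_{rk})$-stable* if, for every seed, dataset and test point $z$, replacing $Z_{k(r)}$ changes $f(w(r);z)$ by at most $\epsilon_{rk}$.

This is the notion of Wang et al. (2026, Section 5), with the supremum taken over all test points, as their stability proofs allow. We call an algorithm *admissible* if it satisfies both definitions. For $u\ge0$, put

$$
\Psi_r(u)=\frac1n\sum_{k=1}^n\min\{M,u\epsilon_{rk}\},\qquad 
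\Phi_r(u)=\Psi_r(u)+M\min\{1,\sqrt{u/n}\}.
$$

These functions are continuous, nondecreasing and concave, and they vanish at $0$. Hence $\Phi_r(au)\le a\Phi_r(u)$ for $a\ge1$.

### 3.1 Decentralized SGD

Time-varying D-SGD starts from a fixed point, uses doubly stochastic matrices $P^t$ and independent uniform indices $j_t(i)\in[n]$, and iterates

$$
w^{t+1}(i)=\sum_{l=1}^m P^t_{il}w^t(l)-\eta_t\nabla f\big(w^t(i);Z_{j_t(i)}\big),\qquad t=1,\dots,T,
$$

where $Z_{j_t(i)}$ is the selected sample of $S_i$. It is $G$-local whenever $N(r)$ contains every other worker with a time-respecting communication path to $r$.

### 3.2 Index Codes

**Definition 3.** A *$(b,\ell)$-code* for $G$, with $b\in\mathbb Z_{\ge0}^m$, encodes messages $y_r\in\{0,1\}^{b_r}$, $r\in[m]$, into one word of $\ell$ bits. Each $y_r$ must be recoverable from that word and $(y_s)_{s\in N(r)}$. The *capacity region* $\mathcal C(G)$ is the closure of the set of vectors $\rho$ with $0\le\rho\le b/\ell$ for some code with $\ell\ge1$.

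Concatenating codes adds their parameters, so $\mathcal C(G)$ is convex. It is also down-closed, lies in $[0,1]^m$, and contains the coordinate vectors. Therefore

$$
\|t\|_G=\inf\{s>0:\ (|t_r|/s)_{r}\in\mathcal C(G)\}
$$

is a norm. The *broadcast rate* is $B=B(G)=\|\mathbf 1\|_G\in[1,m]$. It is at least the size of any induced acyclic subgraph, and at most the number of cliques in any clique partition (Bar-Yossef et al., 2011).

## 4 High-probability Bounds

Each lower bound below supplies a distribution, a loss that is affine in the model, and a deterministic algorithm. The constants $c,C>0$ are universal.

### 4.1 General Case

**Theorem 1.** For every $G$ there is a number $p_0(G)$ such that the following hold for all $n$, $M$, $(\epsilon_{rk})$ and $p\ge p_0(G)$.

(a) For every admissible algorithm, with probability at least $1-\delta$ there is a $\rho\in\mathcal C(G)$ with
$$|g_r|\le 900\,\Phi_r(p\rho_r)\quad\text{for all }r.$$

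(b) For every $\rho\in\mathcal C(G)$, some admissible algorithm satisfies, with probability greater than $\delta$,
$$g_r\ge \tfrac1{128}\,\Phi_r(p\rho_r)\quad\text{for all }r.$$

**Remark.** Let $H$ be any nondecreasing, positively homogeneous statistic, such as the mean, median or minimum. Theorem 1 shows that the worst-case $(1-\delta)$-quantile of $H(|g_1|,\dots,|g_m|)$ is, up to universal constants,

$$
\sup_{\rho\in\mathcal C(G)}H\big(\Phi_1(p\rho_1),\dots,\Phi_m(p\rho_m)\big).
$$

### 4.2 Network Average

**Theorem 2.** There is a probability vector $\pi$, depending only on $G$ and uniform if $G$ is vertex-transitive, with the following properties.

(a) Let $\Phi$ be nondecreasing and concave, with $\Phi\ge\Phi_r$ for all $r$. For every $\delta\in(0,1)$ and every admissible algorithm, with probability at least $1-\delta$,
$$\sum_r\pi_r|g_r|\le180\,\Phi(3+2p/B).$$

(b) Suppose $\Phi_r=\Phi$ for all $r$. Fix an $(h\mathbf 1,\ell)$-code with $1\le\ell\le2Bh$; one always exists. Let $p\ge6$, and assume that $h=1$ or $p\ge5\ell$. For every probability vector $\pi'$, some admissible algorithm satisfies, with probability greater than $\delta$,
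$$\sum_r\pi'_r|g_r|\ge c\,\Phi(1+p/B).$$

**Remark.** In the tail, the sampling term is $M\sqrt{p/(Bn)}$. Local stability therefore gives an effective sample size of $Bn$. It yields the rate $1/\sqrt{mn}$ only on graphs with $B\asymp m$.

### 4.3 Uniformly Stable Case

Definition 2 lets a model depend sharply on other workers' data. The role of index coding persists when this is forbidden.

**Theorem 3.** Let $\epsilon_{rk}\equiv\epsilon>0$. For every $G$ there is a number $K(G)$ such that, whenever $K(G)\epsilon\le x\le M/16$ and $n\ge M^2/(\epsilon x)$,

$$
e^{-CBx/\epsilon}\le\sup\ \mathbb P(g_r\ge x\text{ for all }r)\le e^{-cBx/\epsilon}.
$$

The supremum is over learning problems and admissible algorithms. Both bounds remain true if every $w(r)$ must be $\epsilon$-uniformly stable with respect to all $mn$ samples.

### 4.4 An Exact Hölder-type Inequality

The upper bounds rest on the following characterization, which loses no constants. We use the convention $0^0=1$.

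**Theorem 4.** For $\theta\in[0,\infty)^m$, the following are equivalent.

(i) $\langle\theta,\rho\rangle\le1$ for all $\rho\in\mathcal C(G)$.

(ii) For all independent $X_1,\dots,X_m$ and all bounded $F_r=F_r(X_r,X_{N(r)})\ge0$ with $\mathbb E[F_r\mid X_{N(r)}]\le1$,
$$\mathbb E\prod_{r=1}^mF_r^{\theta_r}\le1.$$

**Remark.** For acyclic $G$, the choice $\theta=\mathbf 1$ gives the supermartingale inequality behind Azuma's bound. For complete $G$, condition (i) is Hölder's condition $\sum_r\theta_r\le1$.

## 5 Local Models of D-SGD and Examples

**Corollary 5.** Let $f(\cdot;z)$ be convex, $L$-Lipschitz and $\beta$-smooth, and let $0<\eta_t\le2\min_iP^t_{ii}/\beta$. Suppose D-SGD is $G$-local, and put

$$
\bar\epsilon_r=\frac{2L^2}{n}\sum_{t=1}^T\eta_t\,(P^TP^{T-1}\cdots P^{t+1})_{rr},\qquad v=3+\frac{2\log(1/\delta)}{B(G)},
$$

where an empty product is the identity. With probability at least $1-\delta$,

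$$
\sum_r\pi_r|g_r|\le180\Big(v\max_r\bar\epsilon_r+M\sqrt{v/n}\Big).
$$

Moreover, for an affine loss D-SGD has $\mathbb Eg_r=\bar\epsilon_r/2$ for all $r$.

Compared with (1), the factor $\log n$ is gone, the random root mean square becomes a deterministic mean, and $\log(1/\delta)$ is divided by $B(G)$.

**Rings.** Suppose the workers gossip on a ring in $K$ of the $T$ steps, and $P^t=I$ otherwise. Let $G$ join workers at distance at most $K$. It has an independent set of size $\max\{1,\lfloor m/(K+1)\rfloor\}$ and a partition into $\lceil m/(K+1)\rceil$ cliques. Hence $B\asymp\max\{1,m/(K+1)\}$. Sending one parity bit per clique gives a code with $h=1$ and $\ell\le 2B$. Theorem 2 is therefore tight for every $\delta\le e^{-6}$.

**Cliques do not give the answer.** Let the workers be the $m=2^{d-1}$ odd-weight vectors of $\mathbb F_2^d$, and let $r$ see $s\ne r$ when $\langle r,s\rangle=1$. Broadcast $\sum_sy_s\,s\in\mathbb F_2^d$. Its inner product with $r$ is $y_r+\sum_{s\in N(r)}y_s$, so this is a $(\mathbf 1,d)$-code. The coordinate vectors form an independent set, so $B=d=1+\log_2m$.

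If $r_0$ belongs to a clique $Q$, the vectors $r+r_0$, $r\in Q$, span a self-orthogonal subspace. Thus $|Q|\le2^{d/2}$, and every clique partition has at least $\sqrt{m/2}$ parts. Making the cliques overfit independently gives a probability of $e^{-\Omega(\sqrt m\,x/\epsilon)}$. The true worst case in Theorem 3 is $m^{-\Theta(x/\epsilon)}$.

**Independent sets do not give the answer.** The $d$-th lexicographic power of the 5-cycle has $m=5^d$, independence number $2^d$, and $B=(5/2)^d$ (Blasiak et al., 2011). Our exponent exceeds the one obtained from an independent set by a factor of order at least $m^{0.13}$.

## 6 Concluding Remarks

Up to universal constants, finding the best joint tail bound for stable local models is the same problem as finding the index coding capacity region. Every code gives a way to overfit, and every converse bound gives a generalization bound.

*Limitations.* The tail lower bounds concern the class of stable local algorithms. They limit what any argument based on these stability parameters and the graph can prove, but we do not claim that D-SGD attains them. For general graphs, they require $\delta$ small enough to accommodate a near-optimal code. The lower bound on the sampling term uses models that are stable only in their own data.

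## Appendix A. Technical Tools

**Lemma 1 (Nguyen-Cung and Nguyen, 2026, Corollary 1).** If a deterministic algorithm on $N$ i.i.d. samples is $\gamma$-uniformly stable with loss in $[0,M]$, its generalization gap $g$ satisfies $\|g\|_{L_v}\le33v\gamma+M\sqrt{2v/N}$ for every $v\ge2$.

**Lemma 2.** For an admissible algorithm, fix the seed and all data outside $S_r$. Then $\mathbb P(|g_r|>180\,\Phi_r(v))\le e^{-v}$ for every $v\ge2$.

*Proof.* Order the samples so that $\epsilon_{rk}$ is nonincreasing in $k$, and put $a_k=\min\{M,v\epsilon_{rk}\}$. For $2^j\le n$, let

$$
I_j=[n]\cap[2^j,2^{j+1}),\qquad D_j=\sum_{k\in I_j}\big(R(w(r))-f(w(r);Z_{k(r)})\big).
$$

Given the samples outside $I_j$, the algorithm is $\epsilon_{r,2^j}$-uniformly stable on $I_j$. Lemma 1 and the bound $|D_j|\le2^jM$ give

$$
\|D_j\|_{L_v}\le33\cdot2^ja_{2^j}+M\sqrt{2^{j+1}v}.
$$

By monotonicity, $\sum_j2^ja_{2^j}\le2\sum_ka_k$. Also $\sum_j2^{(j+1)/2}\le5\sqrt n$. Hence $\|g_r\|_{L_v}\le66\Psi_r(v)+5M\sqrt{v/n}$. Since $|g_r|\le M$, we get $\|g_r\|_{L_v}\le66\Phi_r(v)$. Markov's inequality and $66e<180$ finish the proof. ∎

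**Lemma 3.** There is an integer $\ell_0=\ell_0(G)\ge1$ such that every $\rho\in\mathcal C(G)$ has a $(b,\ell_0)$-code with $b\ge\ell_0\rho/2$.

*Proof.* Choose a $(b,\ell)$-code with $b_r/\ell>\rho_r-1/m$ for all $r$. Repeat it $m$ times and append $\ell$ uncoded bits per worker. The new rates are $b_r/(2\ell)+1/(2m)>\rho_r/2$. These strict inequalities persist near $\rho$, so finitely many codes suffice by compactness. Repeat each of them to reach a common length. ∎

**Lemma 4 (Margin map).** Let $\kappa,u\ge0$, and let $(C_i)_{i\in I}$ be real costs that are bounded below, with $|I|\ge2$. Define

$$
w_i(C)=\frac\kappa8\min\Big\{u,\ \big(\inf_{i'\ne i}C_{i'}-C_i\big)_+\Big\}.
$$

At most one coordinate of $w(C)$ is nonzero, and $\|w(C)-w(C')\|_1\le\frac\kappa2\|C-C'\|_\infty$.

*Proof.* Only a strict minimizer has a nonzero coordinate. So at most two coordinates change, each by at most $\frac\kappa4\|C-C'\|_\infty$. ∎

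We also use the following consequence of Hölder's inequality:

$$
\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}. \tag{2}
$$

## Appendix B. Proof of Theorem 4

**(ii) implies (i).** Take a $(b,\ell)$-code, and let $Y_1,\dots,Y_m$ be independent uniform messages. Fix a most likely broadcast word, and let $\varphi_r$ be worker $r$'s decoder with that word substituted. Then

$$
\mathbb P(W)\ge2^{-\ell},\qquad\text{where } W=\{Y_r=\varphi_r(Y_{N(r)})\text{ for all }r\}. \tag{3}
$$

Apply (ii) to $F_r=2^{b_r}\mathbb I[Y_r=\varphi_r(Y_{N(r)})]$. This gives $2^{\langle\theta,b\rangle-\ell}\le1$, and (i) follows by taking the closure.

**(i) implies (ii).** Replacing $F_r$ by $(F_r+a)/(1+a)$ and letting $a\downarrow0$, we may assume that every $\log F_r$ is bounded. Let $\mu$ be the law of $X$. Put $\Lambda=\mathbb E\prod_rF_r^{\theta_r}$ and $d\nu=\Lambda^{-1}\prod_rF_r^{\theta_r}\,d\mu$. Define

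$$
t_r=\mathbb E_\nu\log_2F_r,\qquad D=\mathbb E_\nu\log_2\frac{d\nu}{d\mu}=\langle\theta,t\rangle-\log_2\Lambda .
$$

It suffices to prove $\langle\theta,t\rangle\le D$. We do so by building a code.

*Step 1: typical events.* Fix $a>0$ and take $j$ independent copies $X^1,\dots,X^j$ of $X$. Call $(X_r^1,\dots,X_r^j)$ the block of worker $r$, and let

$$
A_r=\Big\{\prod_{i=1}^jF_r(X^i)\ge2^{j(t_r-a)}\Big\}.
$$

This event depends only on the blocks of $r$ and $N(r)$. Given the other workers' blocks, it has probability at most $2^{-j(t_r-a)}$, by Markov's inequality.

For large $j$, the law of large numbers shows that, with $\nu^{\otimes j}$-probability at least $1/2$, all $A_r$ hold and $d\nu^{\otimes j}/d\mu^{\otimes j}\le2^{j(D+a)}$. Hence

$$
\mu^{\otimes j}\Big(\bigcap_rA_r\Big)\ge\tfrac12\,2^{-j(D+a)}.
$$

*Step 2: random codebooks.* Put $b_r=\lfloor j(t_r-2a)_+\rfloor$. For each $r$ and each message $y_r\in\{0,1\}^{b_r}$, draw an independent block for worker $r$ from its law under $\mu^{\otimes j}$. Call $y=(y_1,\dots,y_m)$ *good* if its blocks satisfy every $A_r$ and, for every $r$, any change of $y_r$ alone makes $A_r$ fail.

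We have $(2^{b_r}-1)2^{-j(t_r-a)}\le2^{-ja}$. By a union bound, for large $j$,

$$
\mathbb P(y\text{ is good})\ge\tfrac12\,2^{-j(D+a)}(1-m2^{-ja})\ge\alpha:=\tfrac14\,2^{-j(D+a)}.
$$

Fix codebooks for which the set $\mathcal Y$ of good tuples has density at least $\alpha$. Two members of $\mathcal Y$ that agree on $N(r)$ also agree at $r$. Every translate of $\mathcal Y$ under bitwise addition has the same property.

*Step 3: covering.* Choose $J=\lceil(1+\sum_rb_r)/\alpha\rceil$ independent uniform translates of $\mathcal Y$. The expected number of uncovered tuples is at most $2^{\sum_rb_r}e^{-\alpha J}<1$. So some $J$ translates cover all tuples. Broadcasting the index of a translate containing $y$ gives a $(b,\ell)$-code with

$$
\ell=\lceil\log_2J\rceil=j(D+a)+O(\log j).
$$

By (i), $\langle\theta,b\rangle\le\ell$. Divide by $j$, let $j\to\infty$, and then let $a\downarrow0$. This gives $\langle\theta,t\rangle\le\sum_r\theta_r(t_r)_+\le D$. ∎

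## Appendix C. Upper Bounds

Fix the seed and define $V_r=\min\{v\ge2:|g_r|\le180\,\Phi_r(v)\}$. This variable is at most $\max\{2,n\}$ and depends only on $S_r$ and $S_{N(r)}$. By Lemma 2,

$$
\mathbb E[e^{V_r/2}\mid S_{N(r)}]\le e+\int_2^\infty\tfrac12e^{-v/2}\,dv=e+e^{-1}\le e^{3/2}.
$$

Apply Theorem 4 with $X_r=S_r$ and $F_r=e^{(V_r-3)/2}$. For every $\theta\ge0$ in the dual unit ball of $\|\cdot\|_G$ and every $s>0$, Markov's inequality gives

$$
\mathbb P\big(\langle\theta,V\rangle>3\|\theta\|_1+2s\big)\le e^{-s}. \tag{4}
$$

### C.1 Proof of Theorem 1(a)

Set $p_0(G)=\max\{\ell_0,15m\}$. The dual unit ball contains a $\frac12$-net $\mathcal N$, in the dual norm, of size at most $5^m$. Since $V\ge0$,

$$
\|V\|_G\le2\max_{\theta\in\mathcal N}\langle|\theta|,V\rangle .
$$

Each $|\theta|$ also lies in the dual ball, and $\|\theta\|_1\le B\le m$. Use (4) with $s=p+m\log5$ and take a union bound. With probability at least $1-\delta$, we get $\|V\|_G\le4p+13m\le5p$. Then $\rho=V/(5p)$ belongs to $\mathcal C(G)$, and

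$$
|g_r|\le180\,\Phi_r(5p\rho_r)\le900\,\Phi_r(p\rho_r).\qquad∎
$$

### C.2 Proof of Theorem 2(a)

By duality, the dual ball contains some $\theta\ge0$ with $\langle\theta,\mathbf 1\rangle=B$. Put $\pi=\theta/B$.

If $G$ is vertex-transitive, averaging any $\rho\in\mathcal C(G)$ over the automorphisms shows that $\frac1m\sum_r\rho_r\le1/B$. In that case we may take $\theta=(B/m)\mathbf 1$.

By (4), $\sum_r\pi_rV_r\le3+2p/B$ with probability at least $1-\delta$. Now use $|g_r|\le180\,\Phi(V_r)$ and Jensen's inequality. ∎

## Appendix D. Lower Bounds

### D.1 From a Code to an Algorithm

**Proposition 6.** For every $(b,\ell)$-code, including the empty code $(0,0)$, there are an admissible algorithm and mutually independent events $W,E_1,\dots,E_m$ such that

$$
\mathbb P(W)\ge2^{-\ell},\qquad\mathbb P(E_r)\ge\tfrac1{72},\qquad g_r\ge\tfrac1{32}\Phi_r(1+b_r)\ \text{ on }W\cap E_r .
$$

*Proof.* A sample is $z=(z^1,\dots,z^m)$, with independent centered components specified below. The loss is $f(w;z)=M/2-\langle w,z\rangle$, on models that satisfy $|\langle w,z\rangle|\le M/2$ for all $z$. The model $w(r)$ is supported on component $r$. Thus $g_r$ is the inner product of $w(r)$ with the mean of $S_r$.

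For each worker we define a *label* $Y_r$ and an event $E_r$. Both depend only on $S_r$ and on an independent part of the seed. The label is uniform on $\{0,1\}^{b_r}$ and independent of $E_r$. Worker $r$ computes the *guess* $\widehat Y_r=\varphi_r(Y_{N(r)})$, which does not depend on $S_r$. Let $W$ be the event in (3) that all guesses are right. The required independence then holds.

Put $u=1+b_r$. Worker $r$ uses Case I if $\Psi_r(u)\ge\Phi_r(u)/2$, and Case II otherwise.

**Case I [Stability term].** The component $z^r$ is an infinite sequence of independent uniform signs, called features. Let $X_{k,i}$ be feature $i$ of $Z_{k(r)}$. Set

$$
\kappa=\min\{\max_k\epsilon_{rk},\,M/u\},\qquad a_k=\tfrac12\min\{1,\epsilon_{rk}/\kappa\},
$$

with $a_k=0$ if $\kappa=0$. Then $2\kappa ua_k=\min\{M,u\epsilon_{rk}\}$.

The seed contains the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process, and independent uniform *tags* $h_i\in\{0,1\}^{b_r}$. Discarding a null set of seeds, we assume that $\Gamma_1>0$, that $\Gamma_i\to\infty$, and that every tag occurs infinitely often. Define

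$$
\tau_i=\Gamma_i\Big/\prod_{k=1}^n(1+a_kX_{k,i}),\qquad c_i=\log_2\tau_i .
$$

The *winner* $i^*$ minimizes $\tau_i$, with ties broken by index, and the label is $Y_r=h_{i^*}$. The model $w(r)$ is the margin map of Lemma 4, applied to the costs $c_i$ on $I=\{i:h_i=\widehat Y_r\}$ and extended by zero. Its $\ell_1$ norm is at most $\kappa u/8\le M/8$.

*Stability.* Replacing $Z_{k(r)}$ leaves $I$ unchanged. It moves each cost by at most

$$
\log_2\frac{1+a_k}{1-a_k}\le4a_k. \tag{5}
$$

By Lemma 4, every loss value moves by at most $2\kappa a_k\le\epsilon_{rk}$.

*Distribution.* The points $(\Gamma_i,X_{\cdot,i},h_i)$ form a Poisson process with uniform marks. By the mapping theorem, the points $(\tau_i,X_{\cdot,i},h_i)$ form a Poisson process with intensity $d\tau\otimes Q\otimes\mathrm{Unif}$, where $Q(x)=2^{-n}\prod_k(1+a_kx_k)$. After sorting by $\tau$, we therefore have three independent objects:

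- the times, which form a unit-rate Poisson process;
- the tags, which are i.i.d. uniform;
- the sign vectors, which are i.i.d. with law $Q$.

Let $E_r'$ be the event that every other feature with the winner's tag has $\tau_i\ge2^u\tau_{i^*}$. Since $\tau_{i^*}$ is standard exponential,

$$
\mathbb P(E_r'\mid Y_r)=\mathbb E\exp\big(-2^{-b_r}(2^{u}-1)\tau_{i^*}\big)\ge\mathbb Ee^{-2\tau_{i^*}}=\tfrac13 .
$$

Let $E_r''$ be the event that $\xi:=\sum_k(X_{k,i^*}-a_k)\ge0$. The summands are independent, centered and bounded by $3/2$, and $\sigma^2=\mathbb E\xi^2\ge3/4$. Hence $\mathbb E\xi^4\le3\sigma^4+\frac94\sigma^2\le6\sigma^4$. Cauchy–Schwarz and (2) give

$$
\mathbb P(E_r'')\ge\frac{(\mathbb E\xi_+)^2}{\sigma^2}=\frac{(\mathbb E|\xi|)^2}{4\sigma^2}\ge\frac1{24}.
$$

So $E_r=E_r'\cap E_r''$ is independent of $Y_r$ and has probability at least $1/72$.

*Gap.* On $W\cap E_r$, the winner lies in $I$ and has margin at least $u$. Thus $w(r)=\frac{\kappa u}8e_{i^*}$, and

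$$
g_r\ge\frac{\kappa u}{8n}\sum_ka_k=\frac{\Psi_r(u)}{16}. \tag{6}
$$

**Case II [Sampling term].** The component $z^r$ is uniform on $\{\pm e_1,\dots,\pm e_u\}$. Let $(\xi_1,\dots,\xi_u)$ be the sum of this component over $S_r$. Assign each $\xi_i$ its sign, using a fair coin from the seed when $\xi_i=0$. By symmetry, the sign vector is uniform and independent of $(|\xi_i|)_i$.

The label consists of the first $b_r$ signs. The model is $w(r)=\frac M2(\widehat Y_r,+1)$, with bits read as signs. It does not depend on $S_r$, so it is locally stable.

Put $\lambda=n/u$, $\zeta=\min\{n,\sqrt{nu}\}$ and $\Xi=\sum_i|\xi_i|$. We have $\mathbb E\xi_i^2=\lambda$ and $\mathbb E\xi_i^4\le\lambda+3\lambda^2$. By (2), $\mathbb E|\xi_i|\ge\frac12\min\{\lambda,\sqrt\lambda\}$, so $\mathbb E\Xi\ge\zeta/2$. Also $\Xi\le n$ and $\mathbb E\Xi^2\le un$, so $\mathbb E\Xi^2\le\zeta^2$. The Paley–Zygmund inequality gives $\mathbb P(\Xi\ge\zeta/4)\ge1/16$.

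Let $E_r$ be the event that $\Xi\ge\zeta/4$ and the last sign is $+1$. It is independent of $Y_r$ and has probability at least $1/32$. On $W\cap E_r$,

$$
g_r=\frac{M\Xi}{2n}\ge\frac M8\min\{1,\sqrt{u/n}\}.
$$

In both cases, $g_r\ge\Phi_r(u)/32$. ∎

Stability holds for each seed. In every application below, Fubini's theorem therefore lets us fix a seed without lowering the probability of the stated event. This makes the algorithm deterministic.

### D.2 Proof of Theorem 1(b)

Repeat the code of Lemma 3 exactly $\lfloor p/\ell_0\rfloor$ times. The result has $\ell\le p$ and $b\ge p\rho/4$. On $W\cap\bigcap_rE_r$, Proposition 6 gives

$$
g_r\ge\tfrac1{32}\Phi_r(p\rho_r/4)\ge\tfrac1{128}\Phi_r(p\rho_r)\quad\text{for all }r.
$$

This event has probability at least $2^{-p}72^{-m}$, which exceeds $e^{-p}$ because $p\ge15m$. ∎

### D.3 Proof of Theorem 2(b)

The required code exists by Lemma 3 with $\rho=\mathbf 1/B$, after shortening the messages to a common length. Repeat it $j=\lfloor p/(5\ell)\rfloor$ times. If $p\ge5\ell$, then $jh\ge p/(20B)$. If $h=1$ and $p<5\ell$, then $p/B<10$. In both cases, $1+jh\ge(1+p/B)/20$.

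Apply Proposition 6. The variable $\sum_r\pi'_r\mathbb I[E_r]$ lies in $[0,1]$, has mean at least $1/72$, and is independent of $W$. It is therefore at least $1/144$ with probability at least $1/144$. Hence

$$
\sum_r\pi'_r|g_r|\ge\frac{\Phi(1+jh)}{32\cdot144}\ge c\,\Phi(1+p/B)
$$

with probability at least $2^{-p/5}/144$. This exceeds $e^{-p}$ for $p\ge6$. ∎

## Appendix E. Uniformly Stable Case

### E.1 Stability in the Neighbours' Data

One changed sample can change a neighbour's label. To absorb this, a worker considers all features of its neighbours and pays a cost for those that did not win.

**Proposition 7.** For every $(b,\ell)$-code there is an admissible algorithm in which each $w(r)$ is $(\max_k\epsilon_{rk})$-uniformly stable in all $mn$ samples, and

$$
\mathbb P\big(g_r\ge\tfrac1{16}\Psi_r(1+b_r)\text{ for all }r\big)\ge2^{-2\ell-10m^2}.
$$

*Proof.* Put $u_r=1+b_r$. Use the code twice and append $2m+2$ uncoded bits per worker. The new code has message lengths $b'_r=2u_r+2m$ and broadcast length $\ell'=2\ell+2m(m+1)$. Take $\varphi_r$ and $W$ from (3) for this code.

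Every worker uses the features, times and label of Case I, with $u=u_r$ and tags of $b'_r$ bits. We add the worker's index to the notation. For a feature $i$ of worker $r$, call a tuple $(i,(i_s)_{s\in N(r)})$ *consistent* if

$$
h_{r,i}=\varphi_r\big((h_{s,i_s})_{s\in N(r)}\big).
$$

Consistency depends only on the seed. Let $I_r$ be the infinite set of features $i$ that belong to some consistent tuple. For $i\in I_r$, define

$$
C_{r,i}=c_{r,i}+\inf\Big\{\sum_{s\in N(r)}c_{s,i_s}:\ (i,(i_s)_s)\text{ is consistent}\Big\}.
$$

The model $w(r)$ is the margin map of these costs, with parameters $\kappa_r$ and $u_r$. This algorithm is $G$-local.

*Stability.* By (5), replacing $Z_{k(s)}$ moves every $C_{r,i}$ by at most $4a_{s,k}$. By Lemma 4, the loss moves by at most $2\kappa_ra_{s,k}$. This is at most $\epsilon_{rk}$ when $s=r$. For every $s$, it is at most $\kappa_r\le\max_k\epsilon_{rk}$.

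*Margin.* On $W$, the tuple of winners is consistent and has the least total cost. If the margin of worker $r$'s winner is below $u_r$, some consistent tuple with $i_r\ne i_r^*$ satisfies

$$
\prod_{s\in N(r)\cup\{r\}}\frac{\tau_{s,i_s}}{\tau_{s,i_s^*}}<2^{u_r}. \tag{7}
$$

For a unit-rate Poisson process with first point $\tau_*$,

$$
\mathbb E\sum_{\tau_i>\tau_*}(\tau_*/\tau_i)^2=\mathbb E\Big[\tau_*^2\int_{\tau_*}^\infty t^{-2}dt\Big]=\mathbb E\tau_*=1.
$$

Including the first point raises this expectation to $2$. The indicator of (7) is at most $4^{u_r}\prod_s(\tau_{s,i_s^*}/\tau_{s,i_s})^2$. By independence across workers, the expected number of tuples satisfying (7) with $i_r\ne i_r^*$ is at most $4^{u_r}2^{|N(r)|}$.

Sort each worker's features by time. Condition on all times, on the other workers' tags, and on the tag of worker $r$'s winner. These determine $W$. The remaining tags of worker $r$ are still uniform, so each tuple just counted is consistent with probability $2^{-b'_r}$. Since $W$ is independent of the times,

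$$
\mathbb P(\text{the margin at }r\text{ is below }u_r\mid W)\le2^{2u_r+|N(r)|-b'_r}\le2^{-m-1}.
$$

Given $W$, all margins are therefore large enough with probability at least $1/2$.

*Gap.* The events $E''_r$ are independent of one another and of the sorted times and tags. So (6) holds for all $r$ with probability at least $2^{-\ell'-1}24^{-m}\ge2^{-2\ell-10m^2}$. ∎

### E.2 Proof of Theorem 3

Take $K(G)=\max\{6\cdot10^5,\ 2\ell_0+10m^2\}$.

For the upper bound, put $v=10^{-5}x/\epsilon\ge6$. Since $n\ge M^2/(\epsilon x)$,

$$
180\,\Phi_r(v)\le180\,(10^{-5}+10^{-5/2})\,x<x.
$$

Apply Theorem 2(a) with $p=B(v-3)/2\ge Bv/4$. The probability that all $g_r\ge x$ is at most $e^{-Bv/4}$.

For the lower bound, take the code of Lemma 3 for $\rho=\mathbf 1/B$ and repeat it $\lceil32Bx/(\epsilon\ell_0)\rceil$ times. Then $b_r\ge16x/\epsilon$ and $\ell\le32Bx/\epsilon+\ell_0$. Since $16x\le M$, we have $\Psi_r(1+b_r)\ge16x$. By Proposition 7, all $g_r\ge x$ with probability at least

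$$
2^{-64Bx/\epsilon-2\ell_0-10m^2}\ge2^{-65Bx/\epsilon}.\qquad∎
$$

## Appendix F. Proof of Corollary 5

The stability recursion follows Le Bars et al. (2024) and Wang et al. (2026). We include it because the step-size condition is needed at every worker and the matrix product starts at time $t+1$.

Fix the sampled indices, replace $Z_{k(r)}$, and let $d^t_i$ be the distance between the two runs at worker $i$. The map $w\mapsto w-(\eta_t/P^t_{ii})\nabla f(w;z)$ is nonexpansive, since $\eta_t/P^t_{ii}\le2/\beta$ (Hardt et al., 2016). Using the replaced sample adds at most $2\eta_tL$ to the distance. Thus, coordinatewise,

$$
d^{t+1}\le P^td^t+2\eta_tL\,\mathbb I[j_t(r)=k]\,e_r .
$$

Given the indices, D-SGD is therefore locally stable with

$$
\epsilon_{rk}=2L^2\sum_{t=1}^T\eta_t(P^T\cdots P^{t+1})_{rr}\,\mathbb I[j_t(r)=k].
$$

The mean of these numbers over $k$ is $\bar\epsilon_r$, whatever the indices are. Apply Theorem 2(a) conditionally on the indices, with $\Phi(u)=u\max_r\bar\epsilon_r+M\sqrt{u/n}$.

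For the last claim, let $z$ be a uniform sign and start at $0$. Take $f(w;z)=M/2-Lwz$ with $M=2L^2\sum_t\eta_t$. Then

$$
w^{T+1}(r)=L\sum_t\eta_t\sum_s(P^T\cdots P^{t+1})_{rs}Z_{j_t(s)},\qquad g_r=\frac Ln\,w^{T+1}(r)\sum_kZ_{k(r)}.
$$

The output losses lie in $[0,M]$. Only the terms with $s=r$ contribute to the expectation, so $\mathbb Eg_r=\bar\epsilon_r/2$. ∎
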